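# Overcounting the uncounted: Which models stay below the truth when lists are totally positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of a hidden population are often defended as conservative, on the ground that the lists are positively dependent. I ask for which models this defence is right. Positive dependence is taken to mean multivariate total positivity (MTP₂), and an estimator is judged by its large-sample limit. An unsaturated hierarchical log-linear model with all main effects never overcounts if and only if it is decomposable. Every other such model can overstate the population by any factor. I also classify the models of Hjort (2026), with one or two observed cells pushed away from independence, for any number $k\ge3$ of lists. Each either never overcounts or can overstate the number of uncounted by any factor. Hjort's four-parameter model for Guatemala is of the first kind, and his five-parameter model is of the second. Finally, for independent persons with a common MTP₂ law, the exact lower confidence limit computed under list independence keeps its level, for every population size and every number of lists.

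## 1. Is 127,000 too many, or too few?

Hjort (2026) analyses three lists of people killed in Guatemala in 1978–1995. Write $N_{13}$ for the number found on lists 1 and 3 only, and so on. The data are

$$N_1=15{,}955,\quad N_2=19{,}663,\quad N_3=6{,}317,$$
$$N_{12}=3{,}943,\quad N_{13}=634,\quad N_{23}=898,\quad N_{123}=393,$$

with sum $R=47{,}803$. The number $N_0$ on no list is unknown, and so is the total $N=R+N_0$.

List independence gives $\widehat N=138{,}576$. Hjort improves the fit by *pushing* cells, that is, by multiplying their probabilities by free factors. Pushing cell 3 gives 122,812. Pushing both 3 and 123 gives his preferred 127,314. He reads the upward push at 123 as saying that detection by one list makes detection by the others more likely.

Under such dependence, however, the independence estimate should already be too low, and the pushes have moved it further down. This raises a question. If all we believe is that the lists attract each other, which modifications of independence still give a lower bound for $N$? Section 2 answers this for hierarchical models, and Section 4 for one and two pushes. Section 3 gives a finite-sample guarantee for the independence model.

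That independence errs on the low side is classical; see Sekar and Deming (1949), and Hwang and Huggins (2005) for heterogeneous populations. Chao (1987) and Rivest and Baillargeon (2007) construct lower bounds for heterogeneity models. Sun et al. (2020) derive bounds and large-sample intervals from restrictions on odds ratios. The sufficiency half of Theorem 1 below is a short step from known facts. I have not found its converse in the literature, nor Theorem 3, nor Theorem 2 for more than two lists.

## 2. Theory for log-linear models that may be wrong

With $k$ lists, a cell is a subset $x$ of $[k]=\{1,\ldots,k\}$, also read as a 0–1 vector. The null cell is written 0. A *table* is a strictly positive array $m=(m_x)$ of expected counts, with $N=\sum_x m_x$ and $N_0=m_0$. It is MTP₂ if

$$m_xm_y\le m_{x\cup y}\,m_{x\cap y}\quad\text{for all }x,y.$$

Equivalently, any two lists have odds ratio at least one, given any configuration of the others (Karlin and Rinott, 1980). Two families of examples will be used.

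- The tables $\varepsilon^{Q(x)}$, where $0<\varepsilon<1$ and $Q$ is a quadratic polynomial with no positive coefficient on any $x_ix_j$, $i\ne j$.
- The *two-class tables* $m_x=(1+a\lambda^{|x|})\prod_{i\in x}w_i$, with positive parameters. These are MTP₂ because $\log(1+a\lambda^j)$ is convex in $j$. They describe two classes of people, with independent lists in each class, and inclusion odds differing by the factor $\lambda$.

The four functions theorem of Ahlswede and Daykin (1978) says that, for nonnegative functions on the subsets of a finite set,

$$\alpha(x)\beta(y)\le\gamma(x\cup y)\,\delta(x\cap y)\ \text{ for all }x,y\quad\Longrightarrow\quad\sum\alpha\sum\beta\le\sum\gamma\sum\delta.\tag{2.1}$$

It implies that marginals of MTP₂ tables are MTP₂. It also shows that $Z(A)=\sum_{x\cap A=\emptyset}m_x$, the number missed by all lists in $A$, satisfies

$$Z(A)Z(B)\le Z(A\cup B)Z(A\cap B),\qquad Z(A)\ge N\prod_{i\in A}(1-a_i/N).\tag{2.2}$$

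Here $a_i$ is the size of list $i$, and the second inequality follows by iterating the first.

A *model* is a linear space $L$ of functions on the cells that contains the affine functions but not the indicator $1_0$ of the null cell. The last condition makes $N_0$ identifiable. Following Fienberg (1972), the fit $\widehat m$ is defined by

$$\log\widehat m\in L,\qquad\sum_{x\ne0}f(x)(\widehat m_x-m_x)=0\quad\text{for all }f\in L.\tag{2.3}$$

We put $\widehat N_0=\widehat m_0$ and $\widehat N=\sum_x\widehat m_x=N-N_0+\widehat N_0$. On any set of cells, the fit to a positive table exists, is unique, and is a smooth function of the sufficient statistics on the relatively open cone of their possible values (Haberman, 1974).

Call a model **conservative** if $\widehat N_0\le N_0$ for every MTP₂ table. Call it **unbounded** if $\widehat N_0/N_0$ is unbounded over MTP₂ tables.

For $y>0$, put $y$ in the null cell, and let $\mu(y)$ solve (2.3) with the sum taken over all cells. We call $\mu=\mu(N_0)$ the *complete fit*.

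**Lemma 1.** *If $\mu_0\le N_0$, then $\widehat N_0\le N_0$. If $\mu_0>N_0$, then $\widehat N_0\ge\mu_0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $L$, with weights $\mu_x(y)$. Differentiating the fitting equations gives $\mu_0(y)\,\partial_y\log\mu(y)=\Pi1_0$. Hence

$$\mu_0'(y)=\|\Pi1_0\|^2/\|1_0\|^2\in[0,1).$$

So $\mu_0(y)$ is nondecreasing and $\mu_0(y)-y$ is strictly decreasing. The latter vanishes at $y=\widehat N_0$, since $\mu(\widehat N_0)=\widehat m$. Both claims follow. ∎

These definitions describe the estimators used in practice. Draw $N$ persons independently from fixed positive cell probabilities $p$. By continuity, the estimate (2.3) computed from the counts, divided by $N$, converges to $\widehat N(p)$.

Hjort's maximum likelihood estimator has the same limit, as in Sanathanan (1972), even when the model is wrong. By Stirling's formula, his profile log-likelihood at $R+y$ is a constant minus $D(y)$, up to $O(\log R)$ uniformly in $y$, where $D(y)$ is half the deviance of the completed table. This function is homogeneous of degree one in the completed counts, and $D'(y)=\log\{y/\mu_0(y)\}$ changes sign only at $\widehat N_0$.

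The next lemma lifts examples from few lists to many. For $T\subseteq[k]$, let $L_T$ consist of the restrictions of members of $L$ to the cells $x\subseteq T$.

**Lemma 2.** *Suppose $1_0\notin L_T$. Take tables that equal a fixed table on the cells $x\subseteq T$ and tend to zero elsewhere. Then their $\widehat N_0$ converges to the estimate obtained by fitting $L_T$ to the fixed table. In particular, $L$ is unbounded if $L_T$ is.*

*Proof.* Use (2.3) with $f=x_i$ for $i\notin T$. The fitted mass outside the subsets of $T$ tends to zero. The sufficient statistics of the fit on the nonempty subsets of $T$ therefore converge to those of the fixed table, and continuity applies. For the last claim, extend an MTP₂ table on $T$ by $\eta^{|x\setminus T|}m_{x\cap T}$, which is MTP₂, and let $\eta\to0$. ∎

A *hierarchical model* is spanned by the monomials $\prod_{i\in A}x_i$ for $A\in\Delta$. The family $\Delta$ is closed under taking subsets, contains all singletons, and does not contain $[k]$. Its two-element sets form a graph. The model is *decomposable* if this graph has no chordless cycle of length at least four and $\Delta$ contains all its complete subsets.

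**Theorem 1.** *A hierarchical model is conservative if and only if it is decomposable. If it is not decomposable, then $\widehat N/N$ is unbounded, already over two-class tables.*

*Proof.* Let the model be decomposable. The lists can be ordered so that the earlier neighbours $S_j$ of each $j$ form a complete set. The complete fit is then $N$ times the product of the conditional probabilities of $x_j$ given $x_{S_j}$ (Lauritzen, 1996, Ch. 4). Apply (2.2) with $A=S_j\cup\{j\}$ and $B=[j-1]$ to get

$$\frac{\mu_0}{N}=\prod_{j=1}^k\frac{Z(S_j\cup\{j\})}{Z(S_j)}\le\prod_{j=1}^k\frac{Z([j])}{Z([j-1])}=\frac{N_0}{N}.$$

Lemma 1 shows that the model is conservative.

If the model is not decomposable, there is a set $T$ of $n$ lists of one of the following two kinds. It suffices to treat $L_T$, since we can let $w_i\to0$ for $i\notin T$ and use Lemma 2.

*First kind: $n\ge3$, and $\Delta$ contains all proper subsets of $T$ but not $T$.* Take the two-class table $m_x=\varepsilon^{|x|}+\varepsilon^2$. The observed cells are fitted exactly, and as $\varepsilon\to0$,

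$$\widehat N_0=\prod_{x\ne0}m_x^{(-1)^{|x|+1}}\sim2^{-\binom n2}\varepsilon^{2-n}\to\infty,\qquad N\to1.$$

*Second kind: $T$ is a chordless cycle, with $n\ge4$.* Take independence with one push at the top cell,

$$m_x=\varepsilon^{|x|}+\varepsilon\,1\{x=T\}.$$

This is the limit as $\delta\to0$ of the two-class tables $\varepsilon^{|x|}+\varepsilon\delta^{n-|x|}$, so by continuity it suffices to treat this table.

Let $E(x)$ count the edges of the cycle inside $x$. Uniqueness and rotational symmetry give $\widehat m_x=a\,b^{|x|}c^{E(x)}$. Consider the function

$$f(x)=|x|-1-(1-1/n)E(x),$$

which lies in $L_T$. For $x\ne0,T$, the difference $|x|-E(x)$ is the number of arcs making up $x$, and is at least one. Hence $f$ vanishes at the singletons and at $T$, and is at least $1/n$ at every other observed cell.

Since $\sum_{x\ne0}f(x)m_x=O(\varepsilon^2)$, equation (2.3) gives $\widehat m_x=O(\varepsilon^2)$ at all these other cells. The equations for $E$ and for the constant function then give

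$$a(bc)^n=\widehat m_T=\varepsilon+O(\varepsilon^2),\qquad ab=\varepsilon+O(\varepsilon^2).$$

An adjacent pair has fitted value $ab^2c=O(\varepsilon^2)$, so $bc=O(\varepsilon)$. Therefore $\widehat N_0=a=\widehat m_T/(bc)^n$ is at least a positive constant times $\varepsilon^{1-n}$, while $N\to1$. ∎

## 3. The independent lists model, with exact confidence

Now let $N$ be a fixed integer, and let the persons have independent cells with a common positive law $p$. Write $B_1,\ldots,B_k\subseteq[N]$ for the lists, $a_i=|B_i|$ for their sizes, and $R=|B_1\cup\cdots\cup B_k|$.

Under list independence, and given the sizes, the lists are independent uniformly chosen subsets (Darroch, 1958). Let $R_n^*$ be the size of the union of such subsets of $[n]$. The exact lower confidence limit is

$$N_{\rm low}=\min\{n\ge R:C(n)>\alpha\},\qquad C(n)=\Pr(R_n^*\ge r)\big|_{r=R}.$$

**Theorem 2.** *If $p$ is MTP₂, then, conditionally on any list sizes, $R$ is stochastically no larger than $R_N^*$. Consequently*

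$$\Pr(N_{\rm low}\le N\mid a_1,\ldots,a_k)\ge1-\alpha$$

*for every $N$, every $k$ and every $\alpha\in(0,1)$.*

We shall reveal the lists one at a time. The difficulty is that conditioning on the sizes of later lists changes the law of earlier ones. The symmetrisation below deals with this. It is the device behind the $q$-analogues of (2.1); see Björner (2011), Christofides (2009) and Chan and Pak (2022).

*Proof.* Write $x^v$ for the cell of person $v$. Given all sizes, the law of $(B_1,\ldots,B_j)$ is proportional to

$$G_j(B_1,\ldots,B_j)=\sum_{B_{j+1},\ldots,B_k}\ \prod_{v=1}^Np(x^v),$$

where the sum is over sets of the prescribed sizes. Fix $B_1,\ldots,B_{j-1}$, with union $H$.

*Step 1: $G_j$ does not decrease when a person $v\in B_j\setminus H$ is replaced in $B_j$ by a person $v'\in H\setminus B_j$.*

Let $s=\{j\}$ and $t\subseteq[j-1]$ be the histories of $v$ and $v'$ on the first $j$ lists. After the replacement, these histories are $s\cap t$ and $s\cup t$.

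Group the terms of $G_j$ by the cells of all other persons. Within a group, the prescribed sizes determine the set $I$ of later lists containing both $v$ and $v'$, and the set $J$ of later lists containing exactly one of them. For $Y\subseteq J$, put

$$h_{s,t}(Y)=p(s\cup I\cup Y)\,p\bigl(t\cup I\cup(J\setminus Y)\bigr).$$

Apart from a common factor, the group contributes $\sum_Yh_{s,t}(Y)$ before the replacement and $\sum_Yh_{s\cap t,s\cup t}(Y)$ after it. Each sum is symmetric in its two subscripts, as is seen by complementing $Y$.

In the product $h_{s,t}(Y)h_{t,s}(Y')$, apply MTP₂ to the two first factors, and then to the two second factors. This gives

$$h_{s,t}(Y)\,h_{t,s}(Y')\le h_{s\cup t,s\cap t}(Y\cup Y')\,h_{s\cap t,s\cup t}(Y\cap Y').$$

By (2.1) and the symmetry, $(\sum h_{s,t})^2\le(\sum h_{s\cap t,s\cup t})^2$. This proves the claim.

*Step 2: the number of new persons.* Let $g(u)$ be the average of $G_j$ over the sets $B_j$ of size $a_j$ with $|B_j\setminus H|=u$. Suppose $u$ and $u-1$ are both possible values. Choose such a $B_j$ uniformly, and make a uniformly chosen replacement as in Step 1. The resulting set is uniform among those with $u-1$ new persons, by symmetry within $H$ and within its complement. Hence $g(u)\le g(u-1)$.

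The conditional law of $|B_j\setminus H|$ thus has a nonincreasing density with respect to the hypergeometric law that holds under independence. It is therefore stochastically no larger than that law.

*Step 3: induction over the lists.* Put $R_j=|B_1\cup\cdots\cup B_j|$. For increasing $\phi$, define $K_j\phi(r)={\rm E}\,\phi(|[r]\cup B|)$, where $B$ is a uniform subset of $[N]$ of size $a_j$. The function $K_j\phi$ is again increasing. Step 2 gives ${\rm E}\,\phi(R_j)\le{\rm E}\,K_j\phi(R_{j-1})$, conditionally on all sizes. Iterating,

$${\rm E}\,\phi(R)\le K_1\cdots K_k\phi(0)={\rm E}\,\phi(R_N^*).$$

This is the stochastic ordering. It implies that $C(N)\le\alpha$ has conditional probability at most $\alpha$, and outside that event $N_{\rm low}\le N$. ∎

Conditioning on absence from specified lists preserves MTP₂. We may therefore apply Theorem 2 to the persons missed by those lists, and add the number that those lists found.

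## 4. Models with one and two pushes

For a set $S$ of observed cells, the *push model* is spanned by the affine functions and the indicators of the cells in $S$. Pushed cells are fitted exactly, and an independence table $q$ is fitted to the others.

A nonzero affine function vanishes on at most half the cells. For $k\ge3$ and $|S|\le2$, the unpushed observed cells therefore determine $q$, and $N_0$ is identifiable. For three lists there are 21 two-push models. Hjort's count of 28 also includes the seven that push the null cell and leave $N_0$ unidentified.

**Theorem 3.** *Let $k\ge3$ and $|S|\in\{1,2\}$. Up to relabelling of the lists, the conservative push models are exactly the following. All others are unbounded.*

| pushed cells $S$ | number of lists |
|---|---|
| $\{1\}$ or $\{1,12\}$ | every $k\ge3$ |
| $\{12\}$, $\{12,3\}$ or $\{12,13\}$ | $k=3$ |
| $\{12,123\}$ | $k=3$ or $k=4$ |

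*Proof that the listed models are conservative.*

**(a) The model $\{1\}$.** Let $q$ be fitted to the unpushed observed cells. Rescale $m$ so that $q$ has total one over all cells, with inclusion probabilities $\pi_i$. Put $c_0=m_0-q_0$ and $c_1=m_1-q_1$. We must show that $c_0\ge0$. The fitting equations say

$$N=1+c_0+c_1,\qquad a_1=\pi_1+c_1,\qquad a_i=\pi_i\quad(i\ge2).$$

Let $P=\prod_{i\ge2}(1-\pi_i)$ and $\phi(t)=t\prod_{i\ge2}(1-\pi_i/t)-t$. For $t>\max_{i\ge2}\pi_i$, the quantity $-\phi'(t)$ is the probability of at least two successes in independent trials with probabilities $\pi_i/t$, $i\ge2$. So $\phi$ is strictly decreasing there.

Now $Z(\{2,\ldots,k\})=m_0+m_1=P+N-1$. Thus (2.2) gives $\phi(1)\ge\phi(N)$, and hence $N\ge1$. A second use of (2.2) gives

$$(1-\pi_1)P+c_0=m_0\ge(N-a_1)\prod_{i\ge2}(1-\pi_i/N)\ge(1-\pi_1+c_0)P.$$

Since $P<1$, we get $c_0\ge0$.

**(b) The models $\{12\}$, $\{12,3\}$ and $\{12,13\}$, with three lists.** Now let $q$ be the independence table of the complete fit. The ratio $r=m/q$ is MTP₂. Put $\nu=m-q$ on the unpushed cells, including the null cell, and $\nu=0$ on $S$. Then $\nu$ is orthogonal to the affine functions and $\nu_{12}=0$. So, for some $a,b,t$,

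$$\nu_0=a+b,\quad\nu_1=-a,\quad\nu_2=-b,\quad\nu_3=t-a-b,$$
$$\nu_{13}=a-t,\quad\nu_{23}=b-t,\quad\nu_{123}=t.$$

At unpushed cells, $r_x-1$ has the sign of $\nu_x$. By Lemma 1 it suffices to rule out $a+b<0$. Suppose this holds, so that $r_0<1$.

For $S=\{12\}$ we may assume $a\le b$, so $a<0$ and $r_1>r_0$. MTP₂ gives $r_{13}>r_3$ and $r_{123}>r_{23}$. The first inequality forces $\nu_{13}>0$ or $\nu_3<0$, that is, $t<a$ or $t<a+b$. Either way $t<0$ and $t<b$. Then $r_{123}<1<r_{23}$, a contradiction.

For $S=\{12,3\}$ we have $t=a+b$, so $r_0r_{123}<1$. Also $\nu_1=\nu_{23}=-a$ and $\nu_2=\nu_{13}=-b$. One of $r_1r_{23}$ and $r_2r_{13}$ therefore exceeds one, contradicting MTP₂.

For $S=\{12,13\}$ we have $t=a$. If $a\le b$, then $r_1r_{23}>1>r_0r_{123}$. If $b<a$, then $r_2r_3>1>r_0r_{23}$. Both contradict MTP₂.

**(c) The models $\{1,12\}$ and $\{12,123\}$.** After relabelling, each has the form $S'\times\{0,1\}$, where $S'$ is $\{1\}$ or $\{12\}$ on $k-1$ lists. Let $m'$ be the marginal table of these lists, which is MTP₂, and let $\mu'$ be its complete fit. Then $\mu_0'\le m_0'$. For $k-1\ge3$ this follows from (a) or (b) and Lemma 1. For $k-1=2$ it holds because the complete fit is saturated.

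Let $\rho$ be the proportion missed by list $k$ among all persons in unpushed cells. On those cells, the fitting equations are solved by splitting $\mu'$ in the proportions $\rho$ and $1-\rho$. By MTP₂, the chance of being missed by list $k$ is largest for persons on no other list, so $\rho\le m_0/m_0'$. Thus $\mu_0=\rho\mu_0'\le m_0$, and Lemma 1 applies.

*Proof that all other models are unbounded.*

Let $W$ be the set of unpushed cells, including the null cell. Suppose that MTP₂ tables converge on $W$ to a nonzero limit with $m_0=0$, whose mean vector is interior to the convex hull of $W$. By continuity, $\mu_0$ tends to a positive limit. Lemma 1 then shows that the model is unbounded. This criterion gives the first two of three basic examples.

**(d) The top cell $[k]$ is pushed, and, if $k=3$, no two-list cell is pushed.** Choose complementary nonempty cells $u,v\in W$, and lists $i\in u$, $j\in v$. Take $m_x=\varepsilon^{Q(x)}$, with

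$$Q(x)=1-x_i-x_j+2\sum_{l\in u}(x_l-x_i)^2+2\sum_{l\in v}(x_l-x_j)^2.$$

On $W$, this exponent is zero at $u$ and $v$ and positive elsewhere. As $\varepsilon\to0$, the mean vector tends to the centre of the cube.

Suppose the centre is not interior to the hull of $W$. Then some nonzero affine $f$ vanishes at the centre and has $f\le0$ on $W$. It changes sign under complementation and is nonzero on at least half the cells. So it is positive on at least $2^{k-2}$ cells, all of them pushed. This forces $k=3$ and $S=\{f>0\}$.

The set $\{f>0\}$ is connected along edges of the cube, since one can walk from any cell to a fixed maximiser without decreasing $f$. The second pushed cell is therefore adjacent to 123, which was excluded. So the criterion applies.

**(e) There are four lists, cell 12 is pushed, and none of 1, 2, 123, 124, 1234 is.** Take $m_x=\varepsilon^{Q(x)}$, with

$$Q(x)=1-x_1-x_2+x_3+x_4-x_3x_4.$$

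On $W$, this exponent is zero at the five named cells and positive elsewhere. These five cells are affinely independent, so the criterion applies.

**(f) There are three lists and $S=\{1,2\}$.** The fit is exact at cell 12, and is the ordinary $2\times2$ independence fit on the face $x_3=1$. For $m_x=\varepsilon^{x_1+x_2-x_1x_2}$ we have $N_0=1$ and

$$\widehat N_0=m_{12}\,\widehat m_3/\widehat m_{123}=(1+\varepsilon)^2/(4\varepsilon)\to\infty.$$

Now take any model not listed in the theorem. We reduce it to these examples by Lemma 2.

Suppose first that no two-list cell is pushed. If some pushed cell $z$ has $|z|\ge3$, restrict to $T=z$ and use (d). Otherwise $S=\{1,2\}$, and we restrict to three lists and use (f).

Suppose next that $12\in S$. For $k=3$, all such models are listed. For $k=4$, the unlisted ones fall under (d) or (e). For $k\ge5$, a second pushed cell, if there is one, involves a list other than 1 and 2. Restrict to four lists that include 1 and 2 but omit that list, and use (e). ∎

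With three lists, then, a two-push model is conservative exactly when it pushes a two-list cell. This holds for 15 of the 21 models. Hjort's four-parameter model $\{3\}$ is conservative, while his five-parameter model $\{3,123\}$ is among the six two-push exceptions. It can also overstate the total by any factor. For the MTP₂ table $m_x=\varepsilon^{x_2(1-x_3)}$ we have $N\le8$, while

$$\widehat N_0=\frac{\widehat m_1\widehat m_2}{m_{12}}=\frac{2(1+\varepsilon)^3}{\varepsilon(3+\varepsilon)^2}\to\infty.$$

Table 1 returns to Guatemala. Its three two-push models have identical fits (2.3) to the observed cells. The reason is that $x_1+x_2-1$ is nonzero at exactly the observed cells 3, 12 and 123, so pushing any two of these frees the third. One of the three models is conservative and gives 194,669.

**Table 1.** *Estimates for Guatemala. The first three are Hjort's, and the others are computed from (2.3).*

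| model | conservative | $\widehat N$ |
|---|---|---:|
| independence | yes | 138,576 |
| push $\{3\}$ | yes | 122,812 |
| push $\{3,123\}$ | no | 127,314 |
| push $\{3,12\}$ | yes | 82,118 |
| push $\{12,123\}$ | yes | 194,669 |
| interactions 12 and 23 | yes | 206,774 |
| interactions 12, 13 and 23 | no | 394,746 |

The three observable conditional odds ratios are 2.51, 2.18 and 4.36, in agreement with MTP₂. The other three MTP₂ conditions say $N_0\ge N_iN_j/N_{ij}$, so the smallest compatible total is about 206,774.

For a confidence statement, apply Theorem 2 to the persons missed by list 2. A Bonferroni correction for the three possible choices of list, with a normal approximation to the hypergeometric tail, gives a 95 percent lower limit of about 193,000. If the lists are MTP₂, then 127,000 is far too few.

## 5. Concluding remarks

*The assumption.* Three of the six MTP₂ conditions involve the null cell and cannot be checked. Organisations working in different communities could produce negatively dependent lists. The Guatemala figures above are conditional on MTP₂ and take the counts at face value. See Aleshin-Guendel et al. (2024) on the role of such assumptions.

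*Model averaging.* By Theorem 1, any weighted average of the estimates from unsaturated decomposable models is conservative in the limit, even with data-dependent weights. This gives a further reason for working with decomposable graphs, as Madigan and York (1997) do. The theorems concern fixed models, and do not address whether a goodness-of-fit test would reject an overcounting one.

*Chao's bound.* The lower bound model of Rivest and Baillargeon (2007), fitted without sign constraints, pushes all cells on three or more lists. It was designed for heterogeneity. Under general MTP₂ dependence it is unbounded for every $k\ge3$, by (d) and Lemma 2.

*Victims on every list.* At an independence table, the derivative of a hierarchical estimate $\widehat N_0$ with respect to the top cell is a positive multiple of $\sum_{A\in\Delta}(-1)^{|A|}$. To see this, differentiate as in Lemma 1, using the orthogonal basis $\prod_{i\in A}(x_i-\pi_i)/\{\pi_i(1-\pi_i)\}^{1/2}$. Its values at the bottom and top cells multiply to $(-1)^{|A|}$. The sum is one minus the Euler characteristic of $\Delta$. It equals $1-k$ for independence and $+1$ for a cycle, which explains the second example in Theorem 1. Similar sums underlie the chordal Bonferroni inequalities of Dohmen (2002).

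*Open questions.* I have not classified models with three or more pushes. Every model classified here is either conservative or unbounded, and I do not know whether this holds for all log-linear models.
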